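# Optimistic Indexes for Mean-Variance Bandits with Unknown Tails Need Four Sample Moments for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithms for mean-variance bandits usually rank the arms by an index computed from a few sample moments. This paper determines what such indexes can achieve when no bound on the reward tails is known. We consider all deterministic or randomized indexes that use the first $k$ sample moments, are optimistic, and converge to the true mean-variance. For continuous rewards with a finite $p$th moment, $p\ge4$, the optimal regret exponent in this class is $2/p$ when $k=2$ and $1/(p-1)$ when $k=3$, whereas $k=4$ gives $\mathcal O(\log T)$ regret. For sub-Gaussian rewards with bounded densities, we find the optimal coefficient of $\log T$ in this class for every $k\ge4$, and show that two or three moments still cannot guarantee logarithmic regret.**

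***Index Terms*—Multi-armed bandit, mean-variance, sample moments, regret lower bound**

## I. INTRODUCTION

In a multi-armed bandit (MAB), an agent repeatedly selects one of several arms and learns their reward distributions from the outcomes. In finance or medicine, an arm with a good average may be unacceptable if its rewards fluctuate widely. The mean-variance (MV) criterion [1] accounts for this by penalizing the variance. However, one or two unusual rewards can inflate a sample variance, and an agent misled by them may abandon the best arm for a long time.

The MV bandit is introduced in [2]. Logarithmic regret is obtained in [3]–[5] from the sample mean and variance, assuming a known tail parameter or Gaussian rewards. A Thompson sampling algorithm that stores every reward is studied in [7] for sub-Gaussian arms. Liu, Derakhshani, Lambotharan and van der Schaar [6] propose to remove the need for a reward model by adding the fourth sample moment to the index, which gives their ARA-UCB algorithm. Their regret bounds cannot hold as stated (see Section V), but their design raises the question of how many sample moments a model-agnostic index needs.

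Two risk-neutral results are closely related. In [8], logarithmic regret is shown to be impossible without tail knowledge. Honda and Takemura [9] design a policy from $k$ sample moments for rewards in $[0,1]$, and leave open whether its regret constant is the best among moment-based policies.

In this paper, we answer the question for optimistic and calibrated indexes, as specified in Definition 1. For continuous rewards with a finite $p$th moment, $p\ge4$, the optimal rates are as follows.

| Sample moments used | Learning regret |
|---|---|
| first two | $T^{2/p}$ (exponent is optimal) |
| first three | $T^{1/(p-1)}$ (exponent is optimal) |
| first four or more | $\log T$ |

In the hard instances, rare rewards make the optimal arm imitate a poor Gaussian arm. A similar mechanism underlies the fragility results of [10]. One outlier suffices to deceive two moments, and a cancelling pair is needed to deceive three. The main difficulty is that the index may depend on the moments in an arbitrary measurable way, so the imitation must hit an unknown and possibly very sparse set of states.

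For sub-Gaussian rewards with bounded densities, we also prove that the MV analogue of the constant in [9] is exactly optimal in our class for $k\ge4$. The lower bounds do not apply to policies outside this class, such as those that store every reward.

## II. PROBLEM FORMULATION

Fix $K\ge2$ arms and a risk-tolerance factor $\rho\ge0$. Arm $i$ has an independent stream of i.i.d. rewards with law $\nu_i$. The MV of a law $\nu$ is $\eta(\nu)=\sigma^2(\nu)-\rho\mu(\nu)$. Every instance is assumed to have a unique arm $*$ with the smallest MV. Write $\Delta_i=\eta_i-\eta_*$ and $\Gamma_i=\mu_i-\mu_*$, and let $\tau_i(T)$ count the plays of arm $i$ in $T$ rounds. If a policy $\pi$ receives rewards $r_1,\dots,r_T$ with average $\bar r$, then, as in [6],

$$\eta_\pi(T)=\mathbb E\sum_{t=1}^T\big[(r_t-\bar r)^2-\rho r_t\big],\qquad \mathrm{Reg}(T)=\eta_\pi(T)-\inf_{\pi'}\eta_{\pi'}(T),$$

where $\pi'$ may know the laws.

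Let $\mathcal L_p$ be the set of laws with a density and a finite $p$th absolute moment. Let $\mathcal G$ be the set of sub-Gaussian laws with a bounded density. The agent knows no numerical bound in either case, and constants in $\mathcal O(\cdot)$ may depend on the instance. The set $\Theta=\eta(\mathcal G)$ is $\mathbb R$ if $\rho>0$ and $(0,\infty)$ if $\rho=0$. Positive constants $c,C$ may change from line to line.

For $k\ge2$, put $\phi(x)=(x,\dots,x^k)$ and $m(\nu)=\mathbb E_\nu\phi(X)$. For a reward stream $X_1,X_2,\dots$, put $W_n=\sum_{j\le n}\phi(X_j)$. We write $W_{i,n}$ for the stream of arm $i$.

**Definition 1.** A *$k$-moment index policy* is given by a measurable function $I$ with values in $[-\infty,\infty]$. In round $t$, arm $i$ receives the index $I(t,n,W_{i,n},U)$, where $n=\tau_i(t-1)$ and $U$ is an independent uniform seed for each arm and round. An arm with the lowest index is played, with ties broken by arm number. We require the following.

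* **(A1) Optimism.** $I$ is nonincreasing in $t$. For every $n$, every possible value $w$ of $W_n$, and every $\theta\in\Theta$, we have $\Pr_U\{I(t,n,w,U)\le\theta\}>0$ for large $t$.
* **(A2) Calibration.** For rewards from $\nu\in\mathcal G$ and every $\epsilon>0$, almost surely
$$\max_{n<t\le2n}\Pr\nolimits_U\{|I(t,n,W_n,U)-\eta(\nu)|>\epsilon\}=\mathcal O(n^{-2}).$$

For a deterministic index, (A2) is simply almost sure convergence to the MV. The class contains MV-UCB [3] and Gaussian MV Thompson sampling [4]. Up to initialization conventions, it also contains both algorithms of [6] once their upper confidence bound on the variance is replaced by the corresponding lower bound.

## III. PROPOSED ALGORITHMS

We first give the two algorithms that attain our lower bounds. In both, an unplayed arm has index $-\infty$.

### A. Forced exploration (FE) for two or three moments

For $k\in\{2,3\}$ and $p>2$, define
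$$b_k=(k-1)(p/2-1),\qquad \gamma_k=1/(1+b_k).$$
Thus $\gamma_2=2/p$ and $\gamma_3=1/(p-1)$. The FE index is $-\infty$ if $n\le t^{\gamma_k}$, or if $k=3$ and $|w_3|>n^{3/2}/\log(n+1)$. Otherwise, it is the empirical MV
$$\bar\eta_n=w_2/n-(w_1/n)^2-\rho w_1/n.$$
This index satisfies (A1), and (A2) follows from the strong law of large numbers. Its analysis uses the following facts about partial sums $S_n$ of i.i.d. copies of a variable $Z$.

**Fact 1.** (Maximal Bennett inequality [11]) If $\mathbb EZ\le0$, $Z\le y$ and $n\mathbb EZ^2\le V$, then for $x,y>0$,
$$\Pr\{\max\nolimits_{j\le n}S_j\ge x\}\le(eV/(xy))^{x/y}.$$

**Fact 2.** Let $\mathbb EZ=0$. If $\mathbb EZ^2<\infty$, then $\sum_n\Pr\{|S_n|>\epsilon n\}<\infty$ for every $\epsilon>0$ [12]. For $1\le q\le2$, we have $\mathbb E|S_n|^q\le2n\mathbb E|Z|^q$ [13].

### B. Moment divergence (MD) for four or more moments

Adapting the divergence of [9], define
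$$D_k(m,\theta)=\inf\{\mathrm{KL}(P\|Q):\ m(P)=m,\ \eta(Q)<\theta\},$$
where $P$ and $Q$ are finitely supported laws on $\mathbb R$. The MD index is
$$I(t,n,w)=\inf\{\theta:\ nD_k(w/n,\theta)\le\beta(t,n)\},\qquad \beta(t,n)=\log\big((n+1)\,t\log^2(t+2)\big).$$

With $Y_a(x)=(x-a-\rho/2)^2$, every law $P$ with finite variance satisfies
$$\eta(P)\le\mathbb E_P[(X-a)^2-\rho X]=\mathbb E_PY_a-\rho a-\rho^2/4,\tag{1}$$
with equality at $a=\mu(P)$. Since $Y_a\ge0$, a confidence bound is available without tail knowledge. The next proof combines (1) with the duality of [14] and the mixture martingale method used in [15].

**Lemma 1.** *For rewards from $\nu\in\mathcal L_2$, the MD index satisfies*
$$\Pr\{\exists n:\ I(t,n,W_n)>\eta(\nu)\}\le1/(t\log^2(t+2)).$$

*Proof:* Let $Y=Y_{\mu(\nu)}/\mathbb E_\nu Y_{\mu(\nu)}$. Let $\lambda$ maximize $\Lambda_n(\lambda)=\prod_{j\le n}(1-\lambda+\lambda Y(X_j))$ on $[0,1]$, and put $d=(\log\Lambda_n)'(\lambda)/n$. Optimality gives $\lambda d\ge0\ge(1-\lambda)d$.

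Assign mass $1/[n(1-\lambda+\lambda Y(X_j))]$ to each $X_j$. These masses sum to $1-\lambda d$, and we place the remainder at the zero of $Y$. The resulting law $Q$ has $\mathbb E_QY=1+(1-\lambda)d\le1$, so $\eta(Q)\le\eta(\nu)$ by (1). The empirical law $P$ satisfies $n\mathrm{KL}(P\|Q)\le\log\max\Lambda_n$.

The polynomial $\Lambda_n$ is a nonnegative combination of the polynomials $\binom nj\lambda^j(1-\lambda)^{n-j}$, each of which is at most $1$ and has integral $1/(n+1)$. Hence $\max\Lambda_n\le(n+1)\int_0^1\Lambda_n$. The integral is a nonnegative martingale with mean one, and Ville's inequality completes the proof. ∎

**Lemma 2.** *(a) Let $k\ge4$. For any $\theta$ and any $g,B>0$, there is $c>0$ such that $D_k(m,\theta)\ge c/(1+m_4)$ for all moment vectors with $m_2\le B$ and $m_2-m_1^2-\rho m_1\ge\theta+g$.*

*(b) For $\nu\in\mathcal G$ and $\theta\in\Theta$, $D_k$ is lower semicontinuous at $(m(\nu),\theta)$.*

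*(c) If $k\le3$, $\nu\in\mathcal G$ and $-\rho\mu(\nu)<\theta$, then $D_k(m(\nu),\theta)=0$.*

*Proof:* First, upper bounds on $\mathbb E_PX^2$, $\mathrm{KL}(P\|Q)$ and $\eta(Q)$ imply a bound on $|\mu(Q)|$. Indeed, $P[-M,M]\ge1/2$ for a fixed $M$, so data processing gives $Q[-M,M]\ge c$. Then $c(|\mu(Q)|-M)_+^2\le\sigma^2(Q)\le C+\rho|\mu(Q)|$.

(a) We may assume $\mathrm{KL}(P\|Q)\le1$. For $Y=Y_{\mu(Q)}$, we then have $\mathbb E_PY^2\le C(1+m_4)$, and (1) gives $\mathbb E_PY-\mathbb E_QY\ge g$. For any $Y\ge0$ and $\lambda\ge0$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(P\|Q)\ge\mathbb E_P\log(1+\lambda Y)-\log(1+\lambda\mathbb E_QY).\tag{2}$$
The right side is at least $\lambda g-\lambda^2\mathbb E_PY^2/2$. Optimizing $\lambda$ proves (a).

(b) No nonzero polynomial vanishes $\nu$-almost surely, so $m=m(\nu)$ is interior to the convex hull of $\phi(\mathbb R)$. Suppose that $m(P_j)\to m$, $\limsup\eta(Q_j)\le\theta$ and $\mathrm{KL}(P_j\|Q_j)\le d$. Choose $\epsilon_j\to0$ with $|m(P_j)-m|=o(\epsilon_j)$. For large $j$ there are finitely supported $R_j$, with $m(R_j)\to m$, such that $P_j'=(1-\epsilon_j)P_j+\epsilon_jR_j$ has moments $m$.

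Put $Q_j'=(1-\epsilon_j)Q_j+\epsilon_jR_j$. Convexity gives $\mathrm{KL}(P_j'\|Q_j')\le d$. Since $\mu(Q_j)$ is bounded, (1) gives $\limsup\eta(Q_j')\le\theta$. Now mix into $Q_j'$ an atom of fixed weight $\epsilon$ at $\mu(Q_j')+\rho/2$. By (1), this lowers the MV by at least $\epsilon(\sigma^2(Q_j')+\rho^2/4)$. As $\theta\in\Theta$, the new MV is below $\theta$ for large $j$. Hence $D_k(m,\theta)\le d-\log(1-\epsilon)$ for every $\epsilon\in(0,1)$.

(c) Let $\nu$ have mean $\mu$, variance $\sigma^2$ and third central moment $\mu_3$. Let $R$ be the two-point law with mean $\mu$, variance $\sigma^2/\epsilon$ and third central moment $\mu_3/\epsilon$. Take $P=(1-\epsilon)\delta_\mu+\epsilon R$ and $Q=(1-\epsilon^2)\delta_\mu+\epsilon^2R$. Then $m(P)=m(\nu)$, $\eta(Q)=\epsilon\sigma^2-\rho\mu$, and $\mathrm{KL}(P\|Q)\to0$ as $\epsilon\to0$. ∎

The MD index satisfies (A1), because $D_k(m(P),\theta)<\infty$ for $\theta\in\Theta$. To see this, take $Q=\epsilon P+(1-\epsilon)\delta_a$ with $-\rho a<\theta$ and $\epsilon$ small. For $k\ge4$, (A2) follows from $I\le\bar\eta_n$, Lemma 2(a) and the strong law.

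## IV. THEORETICAL ANALYSIS

We first bound the regret of the two algorithms. We then develop tools that apply to every $k$-moment index policy, and use them to prove the two lower bounds.

### A. Learning regret of FE and MD

The following lemma rests on the regret identity of [3].

**Lemma 3.** *For an instance with finite variances, choose $\epsilon_0>0$ with $\epsilon_0\Gamma_i^2\le\Delta_i/2$ for all $i$. With $\tau_i=\tau_i(T)$, every policy satisfies*
$$\mathbb E\sum_{i\ne*}\tau_i\Big[\Delta_i+\Gamma_i^2-(1+\epsilon_0)\Gamma_i^2\frac{T-\tau_*}{T}\Big]-C\le\mathrm{Reg}(T)\le\sum_{i\ne*}(\Delta_i+\Gamma_i^2)\mathbb E\tau_i+C.$$
*Each bracket is at least $\Delta_i/2$. In particular, $\mathrm{Reg}(T)\ge c\,\mathbb E[T-\tau_*]-C$.*

*Proof:* Centering the rewards at $\mu_*$ gives
$$\eta_\pi(T)-T\eta_*=\sum_i(\Delta_i+\Gamma_i^2)\mathbb E\tau_i-\mathbb E(A+M)^2/T,$$
where $A=\sum_i\tau_i\Gamma_i$ and $M$ is a martingale sum with $\mathbb EM^2\le T\max_i\sigma_i^2$. We have $(A+M)^2\le(1+\epsilon_0)A^2+(1+1/\epsilon_0)M^2$ and $A^2\le(T-\tau_*)\sum_i\tau_i\Gamma_i^2$. This proves both bounds for $\eta_\pi(T)-T\eta_*$. They hold for every policy, so $\inf_{\pi'}\eta_{\pi'}(T)=T\eta_*+\mathcal O(1)$. ∎

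**Theorem 1.** *(a) For $k\in\{2,3\}$ and $p\ge4$, FE has regret $\mathcal O(T^{\gamma_k})$ on every instance in $\mathcal L_p$.*

*(b) For $k\ge4$, MD has regret $\mathcal O(\log T)$ on every instance in $\mathcal L_4$. On every instance in $\mathcal G$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\sum_{i\ne*}\frac{\Delta_i+\Gamma_i^2}{D_k(m(\nu_i),\eta_*)}.\tag{3}$$

*Proof:* By Lemma 3, it suffices to bound $\mathbb E\tau_i(T)$ for $i\ne*$. For any level $\theta$, monotonicity in $t$ gives
$$\tau_i(T)\le\#\{t\le T:\exists n,\ I(t,n,W_{*,n})>\theta\}+\#\{n<T:I(T,n,W_{i,n})\le\theta\}.\tag{4}$$

(a) Take $\theta=\eta_*+\epsilon$ with $\epsilon=\Delta_i/2$. By Fact 2, the expected number of $n$ at which arm $i$ has $\bar\eta_n\le\theta$ is finite. By Fact 2 with $q=4/3$, the third-moment rule is triggered at $n$ with probability $\mathcal O(n^{-1}\log^{4/3}n)$. Thus the second term of (4) has mean $\mathcal O(T^{\gamma_k})$.

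For the first term, we show that the index of arm $*$ exceeds $\theta$ for some $n\in(N,2N]$ with probability $\mathcal O(N^{-b_k})$. Consider its first $2N$ rewards, and call a reward *$a$-large* if $|X|>a\sqrt N$. Put $\xi=(X-\mu_*)^2-\rho X-\eta_*$. Then $\mathbb E\xi=0$, and $n(\bar\eta_n-\eta_*)\le\sum_{j\le n}\xi_j$ by (1).

Apply Fact 1 to $\min\{\xi,2a^2N\}$, with $V=\mathcal O(N)$ and $x=\epsilon N$. The bound is $\mathcal O(N^{-\epsilon/(2a^2)})$, which is $\mathcal O(N^{-b_k})$ for a small fixed $a$. Outside this event, and for large $N$, $\bar\eta_n>\theta$ requires an $a$-large reward among the first $n$. Such a reward occurs with probability $\mathcal O(N^{1-p/2})$, which settles $k=2$.

For $k=3$, take $a'<a$. Apply Fact 1, with both signs, to the centered version of $X^3\mathbf 1\{|X|\le a'\sqrt N\}$, using $V=\mathcal O(N^2)$, $y=2a'^3N^{3/2}$ and $x=a^3N^{3/2}/4$. The centering contributes only $\mathcal O(N)$. So, for small $a'$ and outside an event of probability $\mathcal O(N^{-b_k})$, all partial sums of the truncated cubes are at most $a^3N^{3/2}/2$ in absolute value. If the $a$-large reward is the only $a'$-large one, then $|w_3|\ge a^3N^{3/2}/2$ and the index is $-\infty$. Hence two $a'$-large rewards are required, which has probability $\mathcal O(N^{2-p})$.

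Summing over dyadic $N\ge t^{\gamma_k}/2$, round $t$ is counted in (4) with probability $\mathcal O(t^{-b_k\gamma_k})=\mathcal O(t^{\gamma_k-1})$. This proves (a).

(b) Take $\theta=\eta_*$. The first term of (4) has bounded mean by Lemma 1. Every $n\ge1$ counted in the second term satisfies
$$nD_k(W_{i,n}/n,\eta_*+\epsilon)\le\beta(T,n)\quad\text{for all }\epsilon>0.$$
On $\mathcal G$, Fact 2 shows that $W_{i,n}/n$ lies in any given neighborhood of $m(\nu_i)$ for all but a finite expected number of $n$. Lemma 2(b) then gives (3).

On $\mathcal L_4$, Fact 2 still applies to the first two sample moments. By Lemma 2(a), all but a finite expected number of the counted $n$ satisfy $\sum_{j\le n}Z_j\ge n^2$, where $Z=\beta(T,T)(1+X^4)/c$. For $n\ge2\mathbb EZ$, truncation and Chebyshev's inequality bound the probability of this event by
$$n\Pr\{Z>n^2\}+4n^{-3}\mathbb E[Z^2;Z\le n^2].$$
These bounds sum to at most $9\mathbb EZ$. Since $\mathbb EZ=\mathcal O(\log T)$, the proof is complete. ∎

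### B. Waiting times of an index policy

Fix a $k$-moment index policy and a level $\theta\in\Theta$. Define
$$q_T(n,w)=\Pr\nolimits_U\{I(T,n,w,U)\le\theta\},\qquad f_T(n,w)=\min\Big\{1,\frac1{Tq_T(n,w)}\Big\},$$
$$\Phi_T(\nu;a,L)=\mathbb E_\nu\min\Big\{1,\sum_{a<n\le L}f_T(n,W_n)\Big\}.$$
Here $f_T$ measures the fraction of the horizon that an arm in state $(n,w)$ waits before its index drops to $\theta$. By (A1), $f_T(n,w)\to0$ for each fixed state.

The next two lemmas show that a good policy must make a poor arm wait, and that any arm visiting the same states must also wait.

**Lemma 4.** *Consider an instance in $\mathcal G$ with $\eta_*>\theta$ and $\mathrm{Reg}(T)=o(T)$, and let $i\ne*$. If $\Pr\{\tau_i(2T)\le L_T\}\ge\delta>0$ along a sequence of horizons, then along that sequence $\liminf\Phi_T(\nu_i;a,L_T)\ge\delta^2/8$ for every fixed $a$.*

*Proof:* Call a round in $(T,2T]$ *quiet* if every arm other than $i$ has index above $\theta$. By Lemma 3, with probability $1-o(1)$ suboptimal arms are played at most $T/4$ times in $2T$ rounds. In that case $\tau_*(t-1)\ge t/2$ throughout $(T,2T]$. By (A2), a union bound and bounded convergence, with probability $1-o(1)$ the index of arm $*$ also exceeds $\theta$ in all these rounds. Every such round in which arm $*$ is played is quiet. So there are at least $T/2$ quiet rounds with probability $1-o(1)$.

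Condition on all reward streams. In a quiet round in which arm $i$ has count $n$, it is played with conditional probability at least $q_T(n,W_{i,n})$. It is played at most once at that count. Hence the expected number of quiet rounds at count $n$ is at most $Tf_T(n,W_{i,n})$.

Put $S_n=\sum_{j=0}^nf_T(j,W_{i,j})$. The counts $n$ with $S_n\le\delta/4$ contribute at most $T\delta/4$ quiet rounds in expectation. Markov's inequality gives $\Pr\{S_{\tau_i(2T)}\le\delta/4\}\le\delta/2+o(1)$. Therefore $\Pr\{S_{L_T}>\delta/4\}\ge\delta/2-o(1)$. Since $\mathbb ES_a\to0$, the lemma follows. ∎

**Lemma 5.** *Let all arms other than $i$ have a law $G\in\mathcal G$ with $\eta(G)<\theta$. There are $c>0$ and $n_0$ such that, for every law $\nu$ of arm $i$ and all positive integers $T,L$,*
$$\mathbb E[T-\tau_i(T)]\ge cT\,\Phi_T(\nu;n_0,L)-L.$$

*Proof:* Define
$$\chi(a)=\max_{j\ne i}\sup_{n\ge a}\Pr\nolimits_U\{I(\max\{n+1,n_0\},n,W_{j,n},U)>\theta\},\qquad\Pi=\prod_{s\ge0}(1-\chi(s/K)).$$
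Almost surely, (A2) and monotonicity give $\chi(a)=\mathcal O(a^{-2})$ uniformly in $n_0$, and (A1) then gives $\chi(0)<1$ for large $n_0$. We can therefore fix $n_0$ with $\mathbb E\Pi>0$.

Draw in advance the seed $U_{n,s}$ that arm $i$ uses in its $s$th round at count $n$. Let $H_n$ be the first $s$ with $I(T,n,W_{i,n},U_{n,s})\le\theta$. Call a round $t\le T$ *idle* if arm $i$ uses a seed with $n>n_0$ and $s<H_n$. Its index exceeds $\theta$ in such a round.

Condition on all rewards and on the seeds of arm $i$. If arm $i$ was not played in the first $s$ idle rounds, then another arm has count at least $s/K$. So arm $i$ is played in the next idle round with probability at most $\chi(s/K)$. With probability at least $\Pi$, it is thus never played in an idle round. On that event, either $\tau_i(T)\le L$ or there are at least $\sum_{n_0<n\le L}(H_n-1)$ idle rounds. In both cases,
$$T-\tau_i(T)\ge\min\Big\{T,\sum_{n_0<n\le L}H_n\Big\}-L.$$

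Given the rewards, the $H_n$ are independent geometric variables with $\mathbb E\min\{1,H_n/T\}\ge f_T(n,W_{i,n})/2$. Since $\min\{1,\sum x_n\}\ge1-\prod(1-x_n)$ for $x_n\in[0,1]$, the conditional mean of $\min\{1,\sum H_n/T\}$ is at least
$$1-e^{-\sum f_T/2}\ge\tfrac13\min\{1,\textstyle\sum f_T\}.$$
As $\Pi$ depends only on the rewards of the other arms, the lemma holds with $c=\mathbb E\Pi/3$. ∎

To compare the states visited under different laws, we use the local limit theorem.

**Fact 3.** ([16, Theorem 19.1]) Let i.i.d. centered random vectors have a finite nonsingular covariance, and suppose that some power of the modulus of their characteristic function is integrable. Then, for large $n$, their sum divided by $\sqrt n$ has a density, and these densities converge uniformly to the Gaussian density with that covariance.

**Lemma 6.** *Let $\nu\in\mathcal G$ and $m=m(\nu)$. For every $q\ge2$ and $\omega>0$,*
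$$\Pr\{\max\nolimits_{j\le n}|W_j-jm|>\omega\sqrt n\}\le C_q\omega^{-q}.\tag{5}$$
*There is $l$ such that, for $n\ge l$, $W_n-nm$ has a density $g_n$ satisfying*
$$g_n(z)\le Cn^{-k/2}(1+|z|/\sqrt n)^{-6},\tag{6}$$
$$g_n(z)\ge n^{-k/2}(CJ)^{-CJ}\quad\text{for integers }1\le J\le n/l\text{ and }|z|\le\sqrt{nJ}.\tag{7}$$

*Proof:* The Doob and Marcinkiewicz–Zygmund inequalities give (5).

By Newton's identities, the map $(x_1,\dots,x_k)\mapsto\sum_j\phi(x_j)$ is injective on increasing tuples. Its Jacobian is $k!V$, where $V=\prod_{a<b}(x_b-x_a)$. Thus $W_k$ has a density $g$ with $\int g^{1+\delta}\le C\,\mathbb E|V|^{-\delta}$. This is finite for small $\delta>0$, by Hölder's inequality and the boundedness of the density of $\nu$. By the Hausdorff–Young inequality, Fact 3 applies to $\phi(X)-m$.

For (6), split the sum into two halves. Each has density at most $Cn^{-k/2}$, and one must have norm at least $|z|/2$. Now apply (5).

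For (7), split the sum into $J$ nearly equal blocks. By Fact 3, each centered block has density at least $c(J/n)^{k/2}$ on the ball of radius $2\sqrt{n/J}$. Restrict each of the first $J-1$ blocks to lie within $\sqrt{n/J}/J$ of $z/J$. Each restriction has probability at least $cJ^{-k}$, and the value then required of the last block lies in the same ball. ∎

### C. Lower bound with heavy-tailed rewards

Let $k\in\{2,3\}$. Fix a symmetric law in $\mathcal G$, and let $F_u$ be its rescaling to variance $u$. The *$(u,x)$-stream* begins with the reward $x$ if $k=2$, or with $x,-x$ if $k=3$, and continues with i.i.d. rewards from $F_u$. Denote its moment sums by $W_n'$.

The next lemma is the main step. It shows that some low-variance stream of this kind is not much less likely than high-variance Gaussian streams to visit a given set of states. The proof applies the second moment method to a hitting distribution, as in [17], and sums overlaps over dyadic scales, as in Córdoba's Kakeya estimate [18].

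**Lemma 7.** *Fix $\epsilon>0$ and a compact interval $\mathcal J\subset(0,3)$ of positive length. For all large $N$, the following holds. If a measurable function $f$ with values in $[0,1]$ satisfies*
$$\int_6^7\mathbb E_{\mathcal N(0,v)}\min\Big\{1,\sum_{N<n\le2N}f(n,W_n)\Big\}dv\ge(\log N)^{-2},\tag{8}$$
*then there are $u\in\mathcal J$ and $0<x\le4\sqrt N$ such that*
$$\mathbb E\min\Big\{1,\sum_{N<n\le2N}f(n,W_n')\Big\}\ge N^{-\epsilon}.\tag{9}$$

*Proof:* Draw $v\in[6,7]$, $u\in\mathcal J$ and $y=(k-1)x^2\in[N,16N]$ independently and uniformly. Let $\mathbf e$ be the second coordinate vector. By symmetry, $m(\mathcal N(0,v))=v\mathbf e$ and $m(F_u)=u\mathbf e$. The initial rewards contribute $(x,y)$ to $W'_n$ if $k=2$, and $(0,y,0)$ if $k=3$. Rescaling the rewards acts linearly on the moment sums, so Lemma 6 holds uniformly in $u$ and $v$.

*Step 1: Density bounds.* Put $\kappa=N^{-(k+1)/2}$. Integrating (6) over $v$ shows that $W_n$ has density at most $C_0\kappa$ for $N<n\le4N$. Integrating it over $y$ shows that, given $u$, $W_n'$ has density at most $C\kappa$ for $N<n\le2N$.

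Let $\|z\|_s=|z_1|/\sqrt s+|z_2|/s+|z_3|/\sqrt s$, omitting $z_3$ if $k=2$. Then $1+\|z\|_s\le C(1+|z-su\mathbf e|/\sqrt s)$. Use this for four of the six powers in (6), and integrate the other two over $u$. For $s\ge l$, the joint density of $(W_n',W_{n+s}'-W_n')$ at $(w,z)$ is then at most
$$C\kappa\,s^{-(k+1)/2}(1+\|z\|_s)^{-4}.\tag{10}$$

*Step 2: A weight function.* At each $n\in(N,2N]$, stop the Gaussian stream with probability $f(n,W_n)$, using independent coins. Let $\zeta$ be the first such stop. By (8), $\Pr\{\zeta<\infty\}\ge\frac12(\log N)^{-2}$. Define $a_n$ by
$$\Pr\{\zeta=n,\ W_n\in dw\}=C_0\kappa\,a_n(w)\,dw.$$
Then $0\le a_n\le f(n,\cdot)$ and $C_0\kappa\sum_n\int a_n\le1$, and $a_n=0$ for $n\notin(N,2N]$. Put $Z=\sum_na_n(W_n')$.

*Step 3: First moment.* Let $\omega=(\log N)^{1/3}$. Let $R_n$ be the set of points within $\omega\sqrt N$ of the segment $\{nv\mathbf e:6\le v\le7\}$. By (5) with $q=9$, for large $N$,
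$$C_0\kappa\sum_n\int_{R_n}a_n\ge\tfrac14(\log N)^{-2}.$$
For $w\in R_n$ and $u\in\mathcal J$, the number $w_2-(n-k+1)u$ lies in $[2N,15N]$. With probability at least $cN^{-1/2}$, $y$ is within $\sqrt N$ of this number. For such $y$, the point $w$ is within $(\omega+5)\sqrt N$ of $\mathbb E[W_n'\mid u,y]$. By (7) with $J=\mathcal O(\omega^2)$, the conditional density at $w$ is at least $N^{-k/2-o(1)}$. Thus $W_n'$ has density at least $\kappa N^{-o(1)}$ on $R_n$, and $\mathbb EZ\ge N^{-o(1)}$.

*Step 4: Second moment.* Let $N<n\le2N$ and $l\le d\le N$. Let $B$ be any axis-parallel box with side $d$ in the second coordinate and $\sqrt d$ in the others. Condition on $v$ and on the history up to $\zeta$, where $n\le\zeta\le n+2d$ and $W_\zeta\in B$. By Chebyshev's inequality, with probability at least $1/2$ the point $W_{n+2d}$ lies in the concentric box $B^+$ obtained by enlarging $B$ by a suitable constant factor. Since the stream is stopped only once,
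$$C_0\kappa\sum_{s=0}^{2d}\int_Ba_{n+s}=\Pr\{n\le\zeta\le n+2d,\ W_\zeta\in B\}\le2\Pr\{W_{n+2d}\in B^+\}\le C\kappa\,d^{(k+1)/2}.$$
Tiling $\mathbb R^k$ by such boxes gives, for every $w$,
$$\sum_{d\le s<2d}\int a_{n+s}(w+z)\,s^{-(k+1)/2}(1+\|z\|_s)^{-4}dz\le C\sum_{j\in\mathbb Z^k}(1+|j|)^{-4}\le C.$$
There are $\mathcal O(\log N)$ dyadic values of $d$, and for the lags $s<l$ we use $a_{n+s}\le1$. By (10),
$$\mathbb EZ^2\le C\log N\cdot\kappa\sum_n\int a_n\le C\log N.$$

Finally, $Z=\min\{1,Z\}\max\{1,Z\}$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\min\{1,Z\}\ge\frac{(\mathbb EZ)^2}{1+\mathbb EZ^2}\ge N^{-o(1)},$$
uniformly in $f$. Some value of $(u,y)$ therefore satisfies (9). ∎

**Theorem 2.** *Let $k\in\{2,3\}$, $p>2$ and $0<\gamma<\gamma_k$. For every $k$-moment index policy, there is a fixed instance in $\mathcal L_p$ on which*
$$\limsup_{T\to\infty}\mathrm{Reg}(T)/T^\gamma=\infty.$$

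*Proof:* Suppose that the regret is $\mathcal O(T^\gamma)$ on every instance. Fix $\gamma'\in(\gamma,\gamma_k)$, and choose $\epsilon>0$ with $\gamma'(1+b_k+3\epsilon)<1$. Set $\theta=4$ and $L=\lfloor T^{\gamma'}\rfloor$.

First, give arm 2 the law $\mathcal N(0,5)$ and all other arms the law $\mathcal N(0,v)$, where $v\in[6,7]$. Lemma 3 and Markov's inequality give $\Pr\{\tau_1(2T)\le L\}\to1$. By Lemma 4 and Fatou's lemma, for every fixed $a$,
$$\liminf_{T\to\infty}\int_6^7\Phi_T(\mathcal N(0,v);a,L)\,dv\ge1/32.$$
The quantity $\Phi_T$ is subadditive over intervals of counts, and $\sum_j(\log2^j)^{-2}<\infty$. Hence there are powers of two $N=N_T\le L$, with $N_T\to\infty$, for which $f_T$ satisfies (8).

Next, give every arm except arm 1 the law $\mathcal N(0,3)$. Let $\mathcal X$ be the set of symmetric densities in $\mathcal L_p$ with variance below $3$, with the metric $\int(1+|x|^p)|g-g'|\,dx$. It is an open subset of a complete metric space. When arm 1 has density $g\in\mathcal X$, it is optimal, and $\psi_T(g)=\mathbb E[T-\tau_1(T)]$ is continuous in $g$. By assumption and Lemma 3, the closed sets
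$$\{g:\psi_T(g)\le BT^\gamma\text{ for all }T\},\qquad B=1,2,\dots,$$
cover $\mathcal X$. By Baire's theorem, one of them contains a nonempty open set $\mathcal U$.

Choose a continuous compactly supported density in $\mathcal U$. For a small interval $\mathcal J$ around its variance, its rescalings $\{F_u:u\in\mathcal J\}$ form a compact subset of $\mathcal U$. For large $T$, Lemma 7 supplies $u$ and $x$ satisfying (9) with $f=f_T$.

The expectation in (9) is continuous in the initial rewards, since they only translate $W_N'$, which has a density. Choose $h\in(0,1]$ so that it stays above $N^{-\epsilon}/2$ when these rewards move by at most $h$. Let $H$ be uniform on $[-x-h,-x]\cup[x,x+h]$, and put
$$g=(1-\alpha)F_u+\alpha H,\qquad\alpha=N^{-p/2-\epsilon}.$$
The distance from $g$ to $F_u$ is $\mathcal O(N^{-\epsilon})$, so $g\in\mathcal U$ for large $T$.

Consider the event that exactly $k-1$ of the first $2N$ rewards from $g$ come from $H$, that they occur among the first $N$, and that their signs are those of the $(u,x)$-stream. Since $N\alpha\to0$, it has probability at least $c(N\alpha)^{k-1}$. For $n>N$, $W_n$ does not depend on the order of the first $N$ rewards. Hence
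$$\Phi_T(g;N,2N)\ge c(N\alpha)^{k-1}N^{-\epsilon}\ge cN^{-b_k-3\epsilon}.$$
Lemma 5 now gives, for all large $T$,
$$BT^\gamma\ge\psi_T(g)\ge cT^{1-\gamma'(b_k+3\epsilon)}-T^{\gamma'}.$$
This contradicts $1-\gamma'(b_k+3\epsilon)>\gamma'>\gamma$. ∎

Theorems 1(a) and 2 identify the optimal exponents for $p\ge4$. For $2<p<4$, we have proved only the lower bound.

### D. Lower bound with sub-Gaussian rewards

**Theorem 3.** *Let $k\ge2$. Suppose that a $k$-moment index policy has regret $o(T^a)$ for every $a>0$ on every instance in $\mathcal G$. Then on every such instance,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\sum_{i\ne*}\frac{\Delta_i+\Gamma_i^2}{D_k(m(\nu_i),\eta_*)}.$$
*For $k\ge4$, MD attains this bound. For $k\le3$, the bound is infinite whenever a suboptimal arm has $\Delta_i<\sigma_i^2$.*

*Proof:* Fix $i\ne*$, put $m=m(\nu_i)$, and take $b>0$ with $bD_k(m,\eta_*)<1$. Choose finitely supported $P,Q$ with $m(P)=m$, $\eta(Q)<\eta_*$ and $b\,\mathrm{KL}(P\|Q)<1$.

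We first smooth these laws. The moment vectors of compactly supported laws with bounded densities form a convex set whose closure contains the convex hull of $\phi(\mathbb R)$. This set therefore contains a neighborhood of $m$. Let $V_h$ be uniform on $[-h,h]$, and put
$$P'=(1-\alpha)P*V_h+\alpha R,\qquad Q'=(1-\alpha)Q*V_h+\alpha R.$$
Take $\alpha$ small and then $h$ small. We can choose a compactly supported $R\in\mathcal G$, with $m(R)$ close to $m$, so that $m(P')=m$ and $\eta(Q')<\eta_*$. Then $P',Q'\in\mathcal G$, the ratio $dP'/dQ'$ is bounded, and $d:=\mathrm{KL}(P'\|Q')\le\mathrm{KL}(P\|Q)$. Choose a Gaussian law $G$ and a level $\theta$ with $\eta(Q')<\eta(G)<\theta<\eta_*$, and choose $\epsilon>0$ with $b(d+2\epsilon)<1$.

Let $L=\lfloor b\log T\rfloor$, and suppose that $\Pr\{\tau_i(2T)\le L\}\ge\delta>0$ along a sequence of horizons. Since $\sum n^{-2}<\infty$, Lemma 4 gives counts $n=n_T\le L$, with $n_T\to\infty$, such that $\mathbb E_{\nu_i}f_T(n,W_n)\ge n^{-2}$. By (5) and (6),
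$$\int_{|w-nm|\le n^{2/3}}f_T(n,w)\,dw\ge cn^{-2}.$$
The law $P'$ has the same moments as $\nu_i$. So (7) with $J=\lceil n^{1/3}\rceil$ gives $\mathbb E_{P'}f_T(n,W_n)\ge e^{-o(n)}$.

By Chernoff's bound, the log-likelihood ratio of $P'$ to $Q'$ for $n$ samples exceeds $n(d+\epsilon)$ with $P'$-probability at most $e^{-cn}$. A change of measure yields
$$\mathbb E_{Q'}f_T(n,W_n)\ge e^{-n(d+\epsilon)}\big(e^{-o(n)}-e^{-cn}\big)\ge T^{-b(d+2\epsilon)}.$$
Give arm $i$ the law $Q'$ and all other arms the law $G$. By Lemmas 3 and 5, the regret on this instance is at least $cT^{1-b(d+2\epsilon)}$ for large $T$ in the sequence, which is a contradiction.

Since $\tau_i$ is nondecreasing, it follows that $\Pr\{\tau_i(T)\ge b\log T\}\to1$ for every $b<1/D_k(m,\eta_*)$. Also, $(T-\tau_*(T))/T\to0$ in probability. The lower bound in Lemma 3 now gives the inequality. The last two statements follow from Theorem 1(b) and Lemma 2(c). ∎

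## V. NUMERICAL RESULTS

We evaluate the optimal constant when $\rho=0$ and arm $i$ is Gaussian. Put $r=\sigma_*^2/\sigma_i^2<1$. Then
$$D_4(m(\nu_i),\eta_*)=\frac13\log\frac1r+\frac23\log\frac2{3-r}.\tag{11}$$

To verify this, normalize $\nu_i$ to $\mathcal N(0,1)$. For the upper bound, let $P$ put masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$. Let $Q$ put mass just below $r/6$ at each of $\pm\sqrt3$ and the rest at $0$.

For the lower bound, take any feasible $P,Q$ and put $Y=(X-\mu(Q))^2/(1+\mu(Q)^2)$. Then $\mathbb E_PY=1$, $\mathbb E_PY^2\le3$ and $\mathbb E_QY<r$. Consider the quadratic that agrees with $\log(1+\lambda y)$ at $0$ and is tangent to it at $3$. It is concave, and it lies below that function on $[0,\infty)$ because the function has a positive third derivative. Hence $\mathbb E_P\log(1+\lambda Y)\ge\frac13\log(1+3\lambda)$. Taking $\lambda=(1-r)/(2r)$ in (2) gives (11).

The table compares the resulting number of plays of arm $i$, per unit of $\log T$, with the classical lower bound $2/(1/r-1+\log r)$ for policies that need to perform well only on Gaussian arms [19].

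| $r$ | 0.9 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|
| Gaussian model | 347.8 | 6.52 | 1.24 | 0.30 |
| Four moments, all of $\mathcal G$ | 385.6 | 12.15 | 4.00 | 1.92 |

As $r\to1$, both values are asymptotic to $2(\mu_4-\sigma_i^4)/\Delta_i^2$, where $\mu_4=3\sigma_i^4$ is the fourth central moment. This is the value suggested by the asymptotic distribution of the sample variance used in [6].

The comparison also shows that the coefficient $4\rho^2/\Delta_i^2+C$ in Lemmas 4 and 5 of [6] cannot hold on all Gaussian instances, for any fixed $\rho$ and $C$. A policy satisfying it would be subject to the Gaussian lower bound above whenever the means are equal. That bound tends to infinity when $\Delta_i$ is fixed and the variances grow.

## VI. CONCLUSION

In this paper, we determined how the regret of optimistic, calibrated MV indexes depends on the number of sample moments they use. For continuous rewards with a finite $p$th moment, $p\ge4$, two and three moments give the optimal exponents $2/p$ and $1/(p-1)$, while four give logarithmic regret. For sub-Gaussian rewards with bounded densities, four moments remain necessary for logarithmic regret on all instances, and the divergence $D_k$ gives the best constant for each $k\ge4$. The fourth moment used in [6] is therefore the first one that allows such an index to be both model agnostic and logarithmic in regret.
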